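# A SHORT CONVERGENCE PROOF FOR THE LOCAL RELAXATION OF MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems for the relaxation scheme of Veelken and Ulbrich. As the relaxation parameter tends to zero, a limit of stationary points of the relaxed problems is C-stationary if it satisfies the MPEC constant rank constraint qualification. Under the MPEC linear independence constraint qualification, the combined multipliers converge as well. In that case the limit is M-stationary if the stationary points satisfy a second order condition and the smoothing function has a positive second derivative on $(-1,1)$. The original proof also uses this positivity, and we show that it is necessary. Our proof of C-stationarity consists of one product identity and one least-norm estimate.

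**1. Introduction.** The subject of this note is the mathematical program with equilibrium constraints (MPEC)

$$(1.1)\qquad \min\ f(x)\quad\text{s.t.}\quad g(x)\ge 0,\quad h(x)=0,\quad 0\le x_1\perp x_2\ge 0,$$

in the variables $x=(x_0,x_1,x_2)\in\mathbb R^n\times\mathbb R^p\times\mathbb R^p$. The functions $f$, $g$, $h$ are of class $C^2$, with values in $\mathbb R$, $\mathbb R^m$, $\mathbb R^q$.

Relaxation methods approximate (1.1) by nonlinear programs that depend on a parameter $t>0$. The method of Scholtes [Sch01] enlarges the complementarity set along both axes. Veelken and Ulbrich [VU09] enlarge it only near the corner. Their main result, [VU09, Theorems 5.1 and 5.2], describes the limits of stationary points as $t\to0$. Hoheisel, Kanzow and Schwartz [HKS12] later obtained C-stationarity under the constant positive linear dependence condition (MPEC-CPLD), which is weaker than constant rank.

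The constant rank proof in [VU09] splits the multipliers into six blocks and uses a linear programming lemma to pass to linearly independent gradients. It then fixes the six supports along a subsequence and excludes unbounded multipliers by normalization and contradiction. Finally, it reassembles the limits and traces their supports back to determine the signs. A second sign analysis is carried out for the linearly independent case. To our knowledge, later proofs for this scheme retain the reduction and normalization steps. The reduction lemma is also used for related schemes, for instance in [HPPSS20].

None of these steps is needed for the theorems of [VU09]. We replace them by two observations.

- A product identity shows that the combined multipliers already lie in the closed cone $\Lambda$ that defines C-stationarity, before any limit is taken. No constraint qualification is involved.
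- Membership in $\Lambda$ depends only on signs. Hence a multiplier of least norm in $\Lambda$ is orthogonal to the kernel of the gradient matrix on its support. Under constant rank, a singular value bounds it directly.

For M-stationarity we keep the negative curvature idea of [Sch01, VU09]. Two explicit formulas replace the subsequence arguments of [VU09], and the test direction involves no division by a quantity that might tend to zero.

Several ingredients come from earlier work. The combined multipliers, and the formula showing their convergence under linear independence, are from [VU09]. Lemma 4.1 reproves the part of [VU09, Lemma 3.7] that we need. Viewing convergence as a closedness property of a cone of gradient combinations follows [AMRS16, AHSS19]. For a different regularization, and under linear independence, the sign condition is checked along the sequence in [LS26]. Lemma 2.1 is an estimate of Hoffman type [Hof52], and its uniformity has the same source as the continuity of the pseudoinverse at constant rank [Ste69]. No result of these papers is used in the proofs.

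**2. Preliminaries.** Put $c(x)=(g(x),h(x),x_1,x_2)$, and let $A(x)$ be the matrix with columns $\nabla c_i(x)$. For an index set $S$, let $A_S(x)$ consist of the columns in $S$. Multipliers for $c$ are written $y=(\lambda,\mu,a,b)$, and $\operatorname{supp}y=\{i:y_i\ne0\}$. All norms are Euclidean.

For a feasible point $\bar x$ of (1.1), define

$$I=\{i: c_i(\bar x)=0\},\qquad \Lambda=\{y:\ \operatorname{supp}y\subset I,\ \ \lambda\ge0,\ \ a_jb_j\ge0\ \text{ for all }j\}.$$

The cone $\Lambda$ is closed, and whether $y\in\Lambda$ depends only on the signs $+,0,-$ of the entries of $y$.

DEFINITION 2.1. The *MPEC-LICQ* holds at $\bar x$ if $A_I(\bar x)$ has linearly independent columns. The *MPEC-CRCQ* holds at $\bar x$ if, for each $S\subset I$, the rank of $A_S(x)$ is constant near $\bar x$.

DEFINITION 2.2. The point $\bar x$ is *C-stationary* if $A(\bar x)y=\nabla f(\bar x)$ for some $y\in\Lambda$. It is *M-stationary* if such a $y$ can be chosen with no index $j$ for which both $a_j<0$ and $b_j<0$.

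These are the standard notions, since the support condition forces $a_jb_j=0$ unless $\bar x_{1j}=\bar x_{2j}=0$.

LEMMA 2.1. *Let the MPEC-CRCQ hold at $\bar x$. Then there are $\sigma>0$ and a neighborhood $U$ of $\bar x$ such that, for all $x\in U$ and $y\in\Lambda$, some $w\in\Lambda$ satisfies*

$$A(x)w=A(x)y,\qquad \sigma\|w\|\le\|A(x)y\|.$$

*Proof.* If $A_S(x)$ has constant rank $r\ge1$, then its smallest positive singular value is its $r$-th largest one, which is continuous in $x$. There are finitely many sets $S\subset I$. We can therefore choose $\sigma$ and $U$ so that every positive singular value of every such $A_S(x)$ is at least $\sigma$ on $U$.

Let $w$ have least norm in the nonempty closed set $\{w\in\Lambda:A(x)w=A(x)y\}$, and put $S=\operatorname{supp}w$. For $v\in\ker A_S(x)$ and small $|\varepsilon|$, replacing $w_S$ by $w_S+\varepsilon v$ changes neither the signs of $w$ nor $A(x)w$. Minimality gives $v^Tw_S=0$. Thus $w_S\perp\ker A_S(x)$, and so $\|A(x)y\|=\|A_S(x)w_S\|\ge\sigma\|w\|$. □

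**3. Relaxation.** The scheme of [VU09] smooths the absolute value by a function $\theta$ with the following properties, which are assumed from now on.

ASSUMPTIONS 3.1. The function $\theta$ is $C^2$ and strictly convex on $[-1,1]$, with $\theta(\pm1)=1$, $\theta'(\pm1)=\pm1$ and $\theta''(\pm1)=0$.

We set $\theta(z)=|z|$ for $|z|>1$. This gives a convex $C^2$ function on $\mathbb R$ with $|\theta'|\le1$. It lies above its tangents at $\pm1$ and is at most $1$ on $[-1,1]$, so

$$(3.1)\qquad |z|\le\theta(z)\le|z|+1.$$

For $t>0$, put $z_j=(x_{1j}-x_{2j})/t$ and $\Phi_j(x,t)=x_{1j}+x_{2j}-t\,\theta(z_j)$. The relaxed problem is

$$R(t):\qquad \min\ f(x)\quad\text{s.t.}\quad g(x)\ge0,\quad h(x)=0,\quad x_1,x_2\ge0,\quad \Phi(x,t)\le0.$$

The numbers $\alpha_j=1-\theta'(z_j)$ and $\beta_j=1+\theta'(z_j)$ are nonnegative and sum to $2$. For a direction $d=(d_0,d_1,d_2)$, differentiation in $x$ gives

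$$(3.2)\qquad \nabla\Phi_j^Td=\alpha_jd_{1j}+\beta_jd_{2j},\qquad d^T\nabla^2\Phi_j\,d=-\frac{\theta''(z_j)}{t}(d_{1j}-d_{2j})^2\le0.$$

The Lagrangian of $R(t)$ is

$$L=f-\lambda^Tg-\mu^Th-\nu_1^Tx_1-\nu_2^Tx_2+\xi^T\Phi.$$

A feasible point of $R(t)$ is *stationary* if $\nabla_xL=0$ for some $\mu$ and some $\lambda,\nu_1,\nu_2,\xi\ge0$ whose entries vanish for inactive constraints. The second order condition that we use is

$$(3.3)\qquad d^T\nabla_{xx}^2L\,d\ge0\quad\text{for all $d$ orthogonal to the gradients of all active constraints of }R(t).$$

Equality constraints count as active. Every nonzero $d$ in (3.3) is a critical direction. Hence (3.3) follows from the second order sufficient condition (SOSC) assumed in [VU09], which requires strict positivity on all nonzero critical directions.

**4. Properties of the Relaxation.** We first record what happens where the curve $\Phi_j=0$ meets a coordinate axis.

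LEMMA 4.1. *Let $\Phi_j(x,t)=0$. If $x_{1j}=0$, then $\beta_j=0$. If $x_{2j}=0$, then $\alpha_j=0$.*

*Proof.* If $x_{1j}=0$, then $\Phi_j=0$ reads $\theta(z_j)+z_j=0$. By (3.1), $z_j$ minimizes $\theta(z)+z$, so the derivative $\beta_j$ vanishes. If $x_{2j}=0$, use $\theta(z)-z$ instead. □

Now let $t_k>0$ with $t_k\to0$. Let $x^k\to\bar x$, where $x^k$ is stationary for $R(t_k)$ with multipliers $(\lambda^k,\mu^k,\nu_1^k,\nu_2^k,\xi^k)$. Write $z_j^k,\alpha_j^k,\beta_j^k$ for the values at $(x^k,t_k)$. The *combined multipliers* $y^k=(\lambda^k,\mu^k,a^k,b^k)$ are given by

$$(4.1)\qquad a_j^k=\nu_{1j}^k-\xi_j^k\alpha_j^k,\qquad b_j^k=\nu_{2j}^k-\xi_j^k\beta_j^k.$$

By (3.2), the equation $\nabla_xL=0$ becomes

$$(4.2)\qquad A(x^k)y^k=\nabla f(x^k).$$

LEMMA 4.2. *The point $\bar x$ is feasible for (1.1), and $y^k\in\Lambda$ for all large $k$.*

*Proof.* From $\Phi_j\le0$ and (3.1) we get $0\le2\min(x_{1j}^k,x_{2j}^k)\le t_k$. Feasibility follows by continuity.

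If $\bar x_{1j}>0$, then $\bar x_{2j}=0$ and $z_j^k\to+\infty$. Likewise, $\bar x_{2j}>0$ gives $z_j^k\to-\infty$. Hence, for large $k$,

$$(4.3)\qquad c_i(x^k)>0\ \text{ if }i\notin I,\qquad \alpha_j^k=0\ \text{ if }\bar x_{1j}>0,\qquad \beta_j^k=0\ \text{ if }\bar x_{2j}>0.$$

As inactive constraints have zero multipliers, this shows $\operatorname{supp}y^k\subset I$. Also $\lambda^k\ge0$.

It remains to multiply the two expressions in (4.1). The cross terms $\xi_j^k\nu_{1j}^k\beta_j^k$ and $\xi_j^k\nu_{2j}^k\alpha_j^k$ vanish: if both multipliers in such a term are nonzero, then both constraints are active, and the third factor is zero by Lemma 4.1. Therefore

$$a_j^kb_j^k=\nu_{1j}^k\nu_{2j}^k+(\xi_j^k)^2\alpha_j^k\beta_j^k\ \ge\ 0.\qquad\square$$

**5. Convergence.** Part 1 of the next theorem is [VU09, Theorem 5.2]. Parts 2 and 3 give [VU09, Theorem 5.1], with the SOSC weakened to (3.3).

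THEOREM 5.1. *Let $t_k>0$ with $t_k\to0$, and let $x^k$ be stationary points of $R(t_k)$ with $x^k\to\bar x$. Choose any associated multipliers and define $y^k$ by (4.1). Then $\bar x$ is feasible for (1.1), and the following hold.*

1. *If the MPEC-CRCQ holds at $\bar x$, then $\bar x$ is C-stationary.*
2. *If the MPEC-LICQ holds at $\bar x$, then $\bar x$ is C-stationary with a unique multiplier $\bar y=(\bar\lambda,\bar\mu,\bar a,\bar b)$, and $y^k\to\bar y$.*
3. *Suppose that the MPEC-LICQ holds at $\bar x$ and that $\theta''>0$ on $(-1,1)$. If each $x^k$ with its multipliers satisfies (3.3), in particular if it satisfies the SOSC, then $\bar x$ is M-stationary.*

*Proof.* Throughout, $k$ is large. By Lemma 4.2, $\bar x$ is feasible and $y^k\in\Lambda$.

*Part 1.* By (4.2) and Lemma 2.1, there are $w^k\in\Lambda$ with $A(x^k)w^k=\nabla f(x^k)$ and $\sigma\|w^k\|\le\|\nabla f(x^k)\|$. Any cluster point $w$ of this bounded sequence lies in $\Lambda$ and solves $A(\bar x)w=\nabla f(\bar x)$.

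*Part 2.* The matrices $B_k=A_I(x^k)$ converge to a matrix with independent columns, so their left inverses $P_k=(B_k^TB_k)^{-1}B_k^T$ exist and converge. By (4.2), $y_I^k=P_k\nabla f(x^k)$, and the other entries of $y^k$ are zero. Thus $y^k$ converges to some $\bar y\in\Lambda$ with $A(\bar x)\bar y=\nabla f(\bar x)$. Linear independence gives uniqueness.

*Part 3.* Suppose that $\bar a_j<0$ and $\bar b_j<0$ for some $j$. Then the components $x_{1j}$ and $x_{2j}$ of $c$ have their indices in $I$. Since $a_j^k,b_j^k<0$, (4.1) gives $\xi_j^k,\alpha_j^k,\beta_j^k>0$. Hence $|z_j^k|<1$ and $\Phi_j(x^k,t_k)=0$, and Lemma 4.1 yields $x_{1j}^k,x_{2j}^k>0$. It follows that $(a_j^k,b_j^k)=-\xi_j^k(\alpha_j^k,\beta_j^k)$, that is,

$$\xi_j^k=-\frac{a_j^k+b_j^k}{2},\qquad \theta'(z_j^k)=\frac{b_j^k-a_j^k}{a_j^k+b_j^k}.$$

The first expression has a positive limit, and the second has a limit in $(-1,1)$. Since $\theta'$ is a homeomorphism of $(-1,1)$ onto itself, $z_j^k$ also has a limit in $(-1,1)$. Consequently

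$$(5.1)\qquad \lim_{k\to\infty}\xi_j^k\,\theta''(z_j^k)>0.$$

Let $r^k\in\mathbb R^I$ have the entries $\beta_j^k$ and $-\alpha_j^k$ in the positions of $x_{1j}$ and $x_{2j}$, and zeros elsewhere. The vectors $d^k=P_k^Tr^k$ are bounded and satisfy $B_k^Td^k=r^k$. In particular, $(d_{1j}^k,d_{2j}^k)=(\beta_j^k,-\alpha_j^k)$. We check that $d^k$ is admissible in (3.3).

- A component $c_i$ that is active at $x^k$ has $i\in I$ by (4.3), and it is neither $x_{1j}$ nor $x_{2j}$. So $\nabla c_i(x^k)^Td^k=0$.
- We have $\nabla\Phi_j^Td^k=\alpha_j^k\beta_j^k-\beta_j^k\alpha_j^k=0$.
- Let $l\ne j$. Then $d_{1l}^k=0$ if $\bar x_{1l}=0$, and otherwise $\alpha_l^k=0$ by (4.3). Likewise $\beta_l^kd_{2l}^k=0$. So $\nabla\Phi_l^Td^k=0$.

Since $x^k,\lambda^k,\mu^k,d^k$ are bounded, the contribution of $f,g,h$ to $(d^k)^T\nabla^2_{xx}L\,d^k$ is at most a constant $K$. By (3.2), each $\Phi_l$ makes a nonpositive contribution, and we keep only that of $\Phi_j$. With $d_{1j}^k-d_{2j}^k=2$ and (5.1), we obtain the contradiction

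$$0\le(d^k)^T\nabla_{xx}^2L\,d^k\le K-\frac{4\,\xi_j^k\,\theta''(z_j^k)}{t_k}\longrightarrow-\infty.\qquad\square$$

The assumptions listed in [VU09] ask only for strict convexity of $\theta$. The proof of M-stationarity there, however, explicitly uses $\theta''>0$ on $(-1,1)$, and later accounts make this part of the definition of the scheme [HPPSS20, Section 3.2]. The following example shows that part 3 fails for every $\theta$ that satisfies Assumptions 3.1 but lacks this property.

EXAMPLE 5.1. Suppose that $\theta''(\zeta)=0$ for some $\zeta\in(-1,1)$. Assumptions 3.1 allow this, as $\theta(z)=(5+5z^4-2z^6)/8$ and $\zeta=0$ show. By strict convexity, the numbers

$$\alpha=1-\theta'(\zeta),\quad \beta=1+\theta'(\zeta),\quad u_1=\tfrac12(\theta(\zeta)+\zeta),\quad u_2=\tfrac12(\theta(\zeta)-\zeta)$$

are positive. Consider the problem in $\mathbb R^2$

$$\min\ -\alpha x_1-\beta x_2+\tfrac12(u_2x_1-u_1x_2)^2\quad\text{s.t.}\quad 0\le x_1\perp x_2\ge0.$$

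At $x=t(u_1,u_2)$ we have $z=\zeta$, $\Phi=0$, $\nabla f=-\nabla\Phi$ and $\nabla^2\Phi=0$. So this point is stationary for $R(t)$ with $\xi=1$ and $\nu_1=\nu_2=0$. The critical directions are the multiples of $d=(\beta,-\alpha)$, and

$$d^T\nabla^2_{xx}L\,d=(u_2\beta+u_1\alpha)^2>0.$$

Thus the SOSC holds for every $t>0$. The limit $\bar x=0$ satisfies the MPEC-LICQ, but its unique multiplier is $(-\alpha,-\beta)$, so it is not M-stationary.

### Appendix A.

This appendix is not needed for Theorem 5.1. Since Lemma 4.2 uses no constraint qualification, it also yields the extension of [HKS12] for problem (1.1). Here Lemma 2.1 gives way to the usual reduction and normalization argument, but no further sign analysis is required.

The *MPEC-CPLD* holds at $\bar x$ if the following is true. Whenever $v=(\lambda,\mu,a,b)\ne0$ satisfies $\lambda\ge0$, $\operatorname{supp}v\subset I$ and $A(\bar x)v=0$, the columns of $A_{\operatorname{supp}v}(x)$ are linearly dependent for all $x$ near $\bar x$.

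PROPOSITION A.1. *Part 1 of Theorem 5.1 remains true with the MPEC-CPLD in place of the MPEC-CRCQ.*

*Proof.* By (4.2) and Lemma 4.2, for large $k$ the equation $A(x^k)w=\nabla f(x^k)$ has a solution in $\Lambda$. Let $w^k$ be one with the fewest nonzero entries. The columns of $A(x^k)$ on its support are independent. Otherwise we could move $w^k$ along a kernel vector supported there until an entry first vanishes, without leaving $\Lambda$.

Suppose that $\|w^k\|\to\infty$. Along a subsequence, $w^k/\|w^k\|$ tends to some $v\in\Lambda\setminus\{0\}$ with $A(\bar x)v=0$, and eventually $\operatorname{supp}v\subset\operatorname{supp}w^k$. This contradicts the MPEC-CPLD. Hence $(w^k)$ has a cluster point $w\in\Lambda$, and $A(\bar x)w=\nabla f(\bar x)$. □
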